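# Learning Heuristics from a Biased Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A problem usually has many solutions, and a teacher who supplies worked examples must pick one. This paper asks how much the pick matters in Natarajan's framework for learning heuristics. We consider teachers who never err, and who at each of $n$ steps choose among the correct operators uniformly, up to a factor $1\pm\varepsilon$. We determine the rate at which examples can be exchanged for search. When $\sqrt{\log n/n}\ll\varepsilon\ll1$, the number $m$ of examples and the amount $t$ of search per problem required in the worst case satisfy

$$\sqrt{\ln m}+\sqrt{\ln t}=(1+o(1))\,\varepsilon\sqrt{n/2}.$$

We also show that Natarajan's conditions for learning in polynomial time suffice when $\varepsilon=O(\sqrt{\log n/n})$, and that this threshold is sharp under the nonuniform exponential time hypothesis. For unrestricted teachers the conditions do not suffice unless NP $\subseteq$ P/poly.

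## 1. Introduction

The second framework of [Natarajan 1987] treats learning as a way of saving computation. The learner is given a goal, a set of operators and some solved problems, and must produce a fast problem solver. Its central objects are the *preimages*, the sets of states on which a given operator is a correct move. Theorem 7 of that paper asserts that the learner can succeed whenever the preimages lie in a well-ordered, efficiently orderable family of polynomial dimension. The proof, which is only sketched, learns the preimages from the examples and then applies any operator that they recommend.

The framework does not say which solution the teacher shows. This appears harmless, since every solution yields valid examples of the preimages. But the learned preimages are reliable only on the states that the teacher visits, and a solver can leave those states by making correct moves. We therefore ask: *how impartial must the teacher be among correct moves, and what does partiality cost the learner?*

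Our main result answers this for learners that use the domain as a black box. Consider testing a fair coin against a coin of bias $\varepsilon$, with one toss for each choice that the teacher makes. If an optimal test has error probabilities $\alpha$ and $\beta$, then about $1/\alpha$ examples and $1/\beta$ steps of search per problem are enough (Theorem 1). No learner can substantially improve on both (Theorem 2). For small $\varepsilon$, a solver limited to polynomial search needs roughly $e^{\varepsilon^2n/2}$ examples, while balancing the two resources reduces each to the fourth root of this number.

We then let the learner read the programs that specify the domain. We prove Natarajan's theorem for bias $O(\sqrt{\log n/n})$, and show from worst-case hardness assumptions that it fails beyond this point (Theorems 3 and 4). It also fails if the teacher shows a uniformly random shortest solution. Lastly, we characterize the families of preimages that tolerate a constant bias (Theorem 5).

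Earlier positive results mostly assume that the teacher can be imitated. In [Tadepalli and Natarajan 1996] the teacher is a deterministic solver from a small class, and control rules break ties in a fixed order. In [Foster et al. 2024] the teacher is a randomized solver from a small class. Our teachers form no small class. Bounds for approximate imitation [Rohatgi et al. 2025a] depend on the Hellinger distance from the teacher to the class, which can be nearly maximal once $\varepsilon\gg n^{-1/2}$. Arbitrary correct teachers are allowed in [Joshi et al. 2025], where the small class describes the correctness of entire answers.

The closest negative result is that of [Viano et al. 2026], who show that a small class containing the teacher's value function is not enough for learning from demonstrations. Their offline learner cannot experiment with the domain. Ours can do so before and after it receives a problem, and in Section 4 it has the full specification. Related lower bounds concern one-step problems [Zhang et al. 2026], teachers whose moves are corrupted by noise [Sriraman et al. 2026], and mixtures of reasoning traces [Joshi et al. 2026]. The general danger of leaving the teacher's states is well known [Ross and Bagnell 2010], as is the use of repeated trials to make up for poor coverage (see [Rohatgi et al. 2025b]). To our knowledge, the rate of exchange, the threshold and the counterexample to Natarajan's theorem are new.

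## 2. Preliminaries

We recall the definitions of [Natarajan 1987]. A *domain* $D=(G,O)$ over a finite alphabet $\Sigma$ consists of a goal predicate $G$ and a set $O$ of $k$ partial, length-preserving operators, all computable in polynomial time. Its *specification* is a list of programs for them. A *meta-domain* is a set of domains. A *solution sequence* for $x\in\Sigma^n$ is a sequence of at most $n$ operators that takes $x$ to a goal. The *preimages* of $D$ are the sets

$$U_i(o)=\{x : o(x)\text{ can be taken to a goal by at most }|x|-i\text{ operators}\}.$$

For a family $F$ of sets of strings, $F_n$ denotes their restrictions to $\Sigma^n$. The family has *polynomial dimension* if $\ln|F_n|$ is polynomially bounded. It is *well-ordered* if every set contained in a member is contained in a least member. We call $F$ *admissible* if it has both properties and, given a finite set, one can find in polynomial time a program for this least member, with a fixed polynomial running time. These are the hypotheses that Natarajan's Theorem 7 places on $F$.

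We now describe the teacher. An operator $o$ is *correct* for $x$ at step $i$ if $x\in U_i(o)$. A *run* starts from a solvable string $x_1$. As long as $x_i$ is not a goal, it applies an operator that is correct at step $i$ to obtain $x_{i+1}$. Every run reaches a goal within $n$ steps. A step with two or more correct operators is a *choice*.

A *teacher* selects each operator of a run from a distribution that may depend on the whole run so far. It has *bias* $\varepsilon$ if, whenever $a$ operators are correct, each has probability between $(1-\varepsilon)/a$ and $(1+\varepsilon)/a$. This is modelled on the sources of [Santha and Vazirani 1986]. The *fair* teacher chooses uniformly. Throughout, $0<\varepsilon\le1/2$.

Each call of EXAMPLE draws a problem from an unknown distribution $P$ on the solvable strings of length $n$, and returns it with the operators of the teacher's run. Calls are independent. A learner *succeeds with parameter $h$* if, with probability at least $1-1/h$, it outputs a program $H$ that solves a set of problems of $P$-measure at least $1-1/h$.

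A meta-domain *allows heuristics*, for a given class of teachers, if some learner that is given $n$, $h$ and the specification succeeds on all its domains, for all $P$ and all such teachers. Both the learner and $H$ must run within a fixed polynomial in $n$, $h$, the length of the specification and the running time of its programs.

This efficiency requirement on $H$ is that of [Tadepalli and Natarajan 1996, Definition 1], and we read Natarajan's theorem accordingly. Condition (d) of the 1987 definition lets the exponent depend on the domain. Taken literally, it would permit exhaustive search on any domain that is nontrivial at only one length, including those of that paper's motivating example.

A *probe* is an evaluation of $G$ or of an operator on any string. A learner is *black-box* if it and its output use the specification only through probes. Their other computation is unrestricted.

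Finally, put $p=(1+\varepsilon)/2$, and for integers $1\le j\le L$ define

$$\alpha_j=\Pr[\mathrm{Bin}(L,p)<j],\qquad \beta_j=\Pr[\mathrm{Bin}(L,1/2)\ge j].$$

## 3. Examples and Search

### 3.1 An Algorithm

Let $F$ be any family containing the preimages of $D$. Suppose that no run from the support of $P$ has more than $L$ choices; one may always take $L=n$. Fix $j$ and set

$$\Lambda=\ln(6nkh|F_n|),\qquad m=\lceil 32nk^2h\Lambda/\alpha_j\rceil,\qquad T=\lceil 2\ln(2h)/\beta_j\rceil.$$

The following is Natarajan's meta-algorithm, extended to families that need not be well-ordered, with random tie-breaking and repeated trials added.

**Meta-Algorithm A**

```
begin
  call EXAMPLE m times and compute the m runs;
  for each step i and each operator o do
    X(i)   ← the list of strings operated on at step i;
    X(i,o) ← the entries of X(i) to which o was applied;
    W(i,o) ← a member of F_n that contains X(i,o) and,
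             subject to this, the fewest entries of X(i);
  od
  draw independent uniform orderings π(s,i) of O, for s ≤ T, i ≤ n;
  output the following program H;

    Input x
    for s = 1 to T do
      start from x;
      at step i = 1, ..., n apply the first operator o in π(s,i)
        for which W(i,o) contains the current string;
      if a goal is met, output the operators used and halt;
      if a step cannot be made, abandon this trial;
    od
end
```

Call a run *clean* if, at each of its steps $i$ and for every $o$, the sets $W(i,o)$ and $U_i(o)$ agree on $x_i$.

**Lemma 1:** With probability at least $1-1/(2h)$ over the examples, a fresh call of EXAMPLE gives an unclean run with probability at most $\alpha_j/(2h)$.

**Proof:** Put $v=2k\Lambda$. Fix $i$, $o$ and $f\in F_n$, and write $U=U_i(o)$. Let $a_f$ be the probability that a run has an $i$-th step and $x_i\in U\setminus f$. Define $b_f$ likewise for $f\setminus U$. Let $A_f$ and $B_f$ count these events among the examples.

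A correct operator is applied with probability at least $1/(2k)$. This gives the first of the following bounds, and Markov's inequality for $e^{A_f}$ and $e^{-B_f}$ gives the others.

(a) If $ma_f>v$, then $\Pr[f\supseteq X(i,o)]\le(1-a_f/(2k))^m\le e^{-\Lambda}$.

(b) If $ma_f\le v$, then $\Pr[A_f\ge3v]\le e^{(e-1)v-3v}\le e^{-\Lambda}$.

(c) If $mb_f>7v$, then $\Pr[B_f\le3v]\le e^{3v-7(1-1/e)v}\le e^{-\Lambda}$.

Except with probability $3nk|F_n|e^{-\Lambda}=1/(2h)$, none of these events occurs for any $i,o,f$. Assume this, and take $f=W(i,o)$. By (a), $ma_f\le v$, and then $A_f<3v$ by (b). The set $U$ also contains $X(i,o)$, so the minimality of $f$ gives $B_f\le A_f$. Hence $mb_f\le7v$ by (c).

Summing over $i$ and $o$, the probability of an unclean run is at most $8nkv/m\le\alpha_j/(2h)$. •

The next lemma passes from the biased teacher to the fair one. It combines the Neyman–Pearson argument with a reduction to coin tosses of the kind used in [Kairouz et al. 2015].

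**Lemma 2:** Fix a problem in the support of $P$. If a set $E$ of its runs has probability at least $1-\alpha_j$ under a teacher of bias $\varepsilon$, then $E$ has probability at least $\beta_j$ under the fair teacher.

**Proof:** At a choice, let $\tau$ be the teacher's distribution and $u$ the uniform distribution on the correct operators. Since $|\tau-u|\le\varepsilon u$ pointwise, both

$$K_\pm=u\pm(\tau-u)/\varepsilon$$

are probability distributions. Given $c\in\{+,-\}^L$, generate a run by using $K_{c_s}$ at its $s$-th choice, and let $g(c)$ be the probability that this run lies in $E$. If the signs are independent and uniform, the run is that of the fair teacher. If they are independent and each is $+$ with probability $p$, it is that of the given teacher.

Let $\rho(c)$ be the ratio of the second distribution of $c$ to the first. It increases with the number of plus signs; let $\rho_j$ be its value when there are $j$ of them. Let $I(c)$ indicate that there are at least $j$. Then $(g-I)(\rho_j-\rho)\ge0$ for every $c$. Averaging over uniform $c$ gives

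$$\rho_j\big(\Pr\nolimits_{\rm fair}[E]-\beta_j\big)\ \ge\ \Pr\nolimits_{\rm teacher}[E]-(1-\alpha_j)\ \ge\ 0.\quad\bullet$$

**Theorem 1:** For every teacher of bias $\varepsilon$, Meta-Algorithm A succeeds with parameter $h$. It uses $m$ examples and $O(nm)$ probes, and its output uses $O(nT)$ probes per problem.

**Proof:** Assume the conclusion of Lemma 1. Call a problem *good* if the teacher's run on it is clean with probability at least $1-\alpha_j$. By Markov's inequality, the other problems have measure at most $1/(2h)$.

A trial of $H$ follows any given clean run with the same probability as the fair teacher does. By Lemma 2, each trial solves a good problem with probability at least $\beta_j$. All $T$ trials therefore fail with probability at most $1/(4h^2)$. By Markov's inequality again, with probability at least $1-1/(2h)$ over the orderings, the good problems left unsolved have measure at most $1/(2h)$. •

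### 3.2 A Matching Lower Bound

We construct domains in which the first $L$ moves cannot be wrong. Some sequences of these moves lead into a corridor that runs straight to the goal. The others lead to a combination lock, which can be opened, but which the teacher seldom visits.

Let $n$ be large, $1\le L<n$, $b=n-L$ and $k\ge2$, with $k^b\le4^n$. Let $V$ be any predicate on $\{0,1\}^n\times\{0,1\}^L$. Let $Z$ be a predicate on $\{0,\dots,k-1\}^b$ that holds for exactly one string, the *key*. The domain $D(V,Z)$ has three kinds of states, each with a *clock*:

(a) $\mathrm{open}(x,y)$, for $x\in\{0,1\}^n$ and binary $y$ with $|y|<L$, has clock $|y|$;

(b) $\mathrm{corridor}(c)$, for $L\le c\le n$, has clock $c$;

(c) $\mathrm{lock}(z)$, for $k$-ary $z$ with $|z|\le b$, has clock $L+|z|$.

The operators are $o_0,\dots,o_{k-1}$. Write $\lambda$ for the empty string. For $a\in\{0,1\}$,

$$o_a(\mathrm{open}(x,y))=\begin{cases}\mathrm{open}(x,ya)&\text{if }|ya|<L,\\ \mathrm{corridor}(L)&\text{if }|ya|=L\text{ and }V(x,ya),\\ \mathrm{lock}(\lambda)&\text{otherwise.}\end{cases}$$

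Below clock $n$, the operator $o_0$ takes $\mathrm{corridor}(c)$ to $\mathrm{corridor}(c+1)$, and every $o_a$ takes $\mathrm{lock}(z)$ to $\mathrm{lock}(za)$. The operators are undefined elsewhere. The goals are $\mathrm{corridor}(n)$ and the lock state of the key.

We encode states in $\Sigma^n$ with $|\Sigma|=8$. The first $\lceil\log_8(3n+3)\rceil$ letters form a header giving the kind and the clock. The remaining letters hold at least $2n$ bits, which record $x$ and $y$, or $z$. Corridor and lock states have one encoding each. In an open state unused bits are ignored, so that every string with its header is an open state.

A *cell* is the set of all strings in $\Sigma^n$ with a given header. Let $C$ be the family of sets, each contained in some $\Sigma^n$, that meet every cell in nothing, in one string, or in the whole cell.

**Claim 1:** $C$ is admissible and contains the preimages of every $D(V,Z)$.

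**Proof:** There are $O(n)$ cells, so $\ln|C_n|=O(n^2)$. The least member containing a set $S\subseteq\Sigma^n$ is obtained by filling every cell that $S$ meets at least twice. It is easy to compute and to evaluate.

Every operator advances the clock by one, and the goals have clock $n$. All open and corridor states are solvable, and $\mathrm{lock}(z)$ is solvable exactly when $z$ is a prefix of the key. Thus $U_i(o)$ misses every cell of clock less than $i-1$. Of the remaining cells, it contains each open cell entirely or not at all, and at most one string of any other. •

Every run from $\mathrm{open}(x,\lambda)$ has exactly $L$ choices, so Theorem 1 applies with this $L$.

**Theorem 2:** Suppose that a black-box learner uses at most $m$ examples and $q$ probes, and that its output uses at most $t$ probes per problem. For each $j$ there are a domain $D(V,Z)$, a distribution $P$ on the states $\mathrm{open}(x,\lambda)$, and a teacher of bias $\varepsilon$, for which the overall probability of solving a fresh problem is at most

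$$m\alpha_j+(t+1)\beta_j+\frac{m+q}{2^n}+\frac{q+t+1}{k^b}.$$

**Proof:** It is enough to prove the bound for a random domain. Draw the key uniformly, and draw an independent uniform word $w_x\in\{0,1\}^L$ for each $x$. Let $V(x,y)$ hold when $y$ agrees with $w_x$ in at least $j$ places. Let $P$ be given by a uniform $x$. At $\mathrm{open}(x,y)$ the teacher plays the next bit of $w_x$ with probability $p$. Let $x^*$ be the fresh problem.

Alongside the real experiment, run a sham one with the same random choices and three changes.

(i) Every example is completed with $b$ copies of $o_0$, as though it had entered the corridor.

(ii) Every probe of $G$ at a lock state is answered negatively.

(iii) The probes of $H$ are answered as though $V(x^*,\cdot)$ were always false.

The bounds $m,q,t$ are enforced in the sham experiment too. Say that it *names* $y\in\{0,1\}^L$ if a probe of $H$ requires the value $V(x^*,y)$, or if the output of $H$ begins with the operators spelling $y$. Say that it names a string $z$ of length $b$ if $G$ is ever probed at $\mathrm{lock}(z)$, or if the output ends with the operators spelling $z$. Consider four events in the sham experiment.

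(a) The first $L$ moves of some example falsify $V$. This has probability at most $m\alpha_j$.

(b) The string $x^*$ occurs in an example or in a probe of the learner. Since $x^*$ is independent of the learning phase, this has probability at most $(m+q)/2^n$.

(c) The key is named. The sham experiment is independent of the key, so this has probability at most $(q+t+1)/k^b$.

(d) Event (b) fails, and some named $y$ satisfies $V(x^*,y)$. Fix all random choices except $w_{x^*}$. This word is not consulted until (b) has occurred. Hence it does not influence whether (b) occurs, and if (b) fails it does not influence the sham experiment at all. At most $t+1$ strings $y$ are named, so (d) has probability at most $(t+1)\beta_j$.

If none of the four events occurs, every example and every answer in the sham experiment is truthful, and the two experiments coincide. The output then neither enters the corridor nor ends with the key, so it is not a solution sequence. •

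### 3.3 The Rate of Exchange

A learner that succeeds with $h=4$ solves a fresh problem with probability at least $9/16$. Suppose that $m$, $q$ and $t+1$ are at most $\min(2^n,k^b)/64$. Then success on all the domains above requires, for every $j$,

$$m\ge\frac1{4\alpha_j}\qquad\text{or}\qquad t+1\ge\frac1{4\beta_j}.$$

Theorem 1 attains $1/\alpha_j$ and $1/\beta_j$ together, up to polynomial factors. The exponents can therefore be read off exactly.

Say that $(m,t)$ *suffices* if, for every family of polynomial dimension, polynomially many operators, fixed $h$ and large $n$, Meta-Algorithm A succeeds with at most $m$ examples and $t$ probes per problem. Say that $(m,t)$ *fails* if, for large $n$, no black-box learner with these resources succeeds with $h=4$ on all domains with preimages in $C$. Let $K(u\|v)$ be the relative entropy, in natural logarithms, between coins of means $u$ and $v$.

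**Corollary:**

(a) Let $\varepsilon\to0$ with $\varepsilon^2n/\ln n\to\infty$. Put $m=e^{\mu\varepsilon^2n/2}$ and $t=e^{\nu\varepsilon^2n/2}$ for constants $\mu,\nu>0$. Then $(m,t)$ suffices if $\sqrt\mu+\sqrt\nu>1$. It fails if $\sqrt\mu+\sqrt\nu<1$, even with two operators and $2^{\varepsilon n/2}$ probes during learning.

(b) Let $\varepsilon$ be constant, let $1/2<u<p$, and put $m=e^{\mu n}$ and $t=e^{\nu n}$. Then $(m,t)$ suffices if $\mu>K(u\|p)$ and $\nu>K(u\|\frac12)$. It fails if both inequalities are reversed, even with $n$ operators and $2^{n/2}$ probes during learning.

**Proof:** We use the standard estimate that a tail of $\mathrm{Bin}(L,v)$, starting at an integer $uL$ and extending away from the mean, lies between $e^{-LK(u\|v)}/(L+1)$ and $e^{-LK(u\|v)}$.

(Part (a)) Let $L=(1-o(1))n$ and $j=\lceil(1+\theta\varepsilon)L/2\rceil$ for a constant $0<\theta<1$. Since $K(u\|v)\sim2(u-v)^2$ as $u,v\to1/2$,

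$$\ln(1/\alpha_j)\sim(1-\theta)^2\varepsilon^2n/2,\qquad\ln(1/\beta_j)\sim\theta^2\varepsilon^2n/2.$$

If $\sqrt\mu+\sqrt\nu>1$, choose $\theta$ with $1-\sqrt\mu<\theta<\sqrt\nu$ and apply Theorem 1 with $L=n$. If $\sqrt\mu+\sqrt\nu<1$, choose $\sqrt\nu<\theta<1-\sqrt\mu$ and apply Theorem 2 with $k=2$ and $b=\lceil\varepsilon n\rceil$. All four terms tend to zero.

(Part (b)) Take $j=\lceil uL\rceil$. Apply Theorem 1 with $L=n$, and Theorem 2 with $k=n$ and $b=\lceil n/\log_2n\rceil$. In the latter case $\varepsilon\le1/2$ implies $m,t\le2^{n/2}$, so again all four terms tend to zero. •

The curve in (b) is the tradeoff between error exponents in hypothesis testing [Hoeffding 1965]. Note that search *during learning* does not enter the rate of exchange. Note also the contrast with Natarajan's first framework, where a short "theory" cannot make an unlearnable family learnable. Here the key is a short theory that replaces exponentially many examples.

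## 4. Learning in Polynomial Time

We first give the repaired form of Natarajan's theorem.

**Theorem 3:** If the preimages of all domains in $M$ lie in an admissible family, then $M$ allows heuristics for teachers of bias $\varepsilon\le c\sqrt{\ln n/n}$, for every constant $c$.

**Proof:** The least member containing $X(i,o)$ is a valid choice of $W(i,o)$ and is found in polynomial time. Take $L=n$ and $j=\lceil n/2\rceil$. Then $\beta_j\ge1/2$, and

$$\alpha_j\ \ge\ \binom n{j-1}2^{-n}(1-\varepsilon^2)^{n/2}(1-\varepsilon)^2\ \ge\ \frac{e^{-\varepsilon^2n}}{8(n+1)}\ \ge\ \frac{n^{-c^2}}{8(n+1)}.$$

Thus $m$ and $T$ are polynomial, and Theorem 1 applies. •

Natarajan's own meta-algorithm is black-box, so by the Corollary it fails above this threshold, however it breaks ties. A learner that reads the specification might do better. Ruling this out requires an assumption, since finding a solution sequence is an NP search problem.

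Let $M_0$ consist of the two-operator domains $D(V,Z)$ with $V$ and $Z$ given by circuits. Include also their *wide* variants, in which $o_1$ acts like $o_0$ on the corridor. The proof of Claim 1 covers these as well, so $M_0$ satisfies all the hypotheses of Natarajan's theorem.

**Theorem 4:**

(a) If $M_0$ allows heuristics for bias $\varepsilon(n)$ with $\varepsilon^2n/\ln n\to\infty$, then for every $\gamma>0$ and all large $\ell$, 3SAT on $\ell$ variables has circuits of size $2^{\gamma\ell}$. That is, the nonuniform exponential time hypothesis is false.

(b) If $M_0$ allows heuristics for a bias that is at least $n^{\delta-1/2}$ for some $\delta>0$ and all large $n$, then NP $\subseteq$ P/poly.

(c) If $M_0$ allows heuristics for the teacher who shows a uniformly random solution sequence, then NP $\subseteq$ P/poly.

**Proof:** An *instance* is a 3CNF formula on $\ell$ variables together with at most $\ell+2$ linear equations modulo 2. For large $\ell$ it can be written in $\ell^4$ bits. We use two known results.

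(i) One can efficiently sample such equations so that any given satisfiable formula is left with exactly one solution with probability $\Omega(1/\ell)$ [Valiant and Vazirani 1986].

(ii) For some constant $\kappa>0$, there are codes taking $\ell$ bits to $N$ bits, $\ell\le N=O(\ell)$, that can be encoded, and decoded from $\kappa N$ errors, in polynomial time [Spielman 1996].

Repeat each bit of such a code $r=\lceil c_0/\varepsilon^2\rceil$ times, where the constant $c_0$ satisfies $e^{-c_0\kappa/2}\le1/4$. Let Dec take the majority of each block and then decode, ignoring any bits after the first $rN$. Suppose that each bit is received correctly with probability $p$, independently. By Hoeffding's inequality each majority fails with probability at most $e^{-c_0/2}$. So Dec fails with probability at most $2^Ne^{-c_0\kappa N/2}\le2^{-\ell}$.

Suppose that $n\ge\ell^4$ and $rN\le L=n-\ell$. Let $V(x,y)$ hold when $x$ encodes an instance satisfied by $\mathrm{Dec}(y)$. For a uniquely satisfiable instance $\varphi$, let $D_\varphi=D(V,\varphi)$. Its specification can be written from $\varphi$ and $r$, and evaluated, in time polynomial in $n$. Hence the assumed learner with $h=8$, and its output, run in time $n^a$ for some constant $a$. We cut both off after that time. Enlarge $a$ so that the second of the following conditions implies $rN\le L$, and assume all three:

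$$n\ge\ell^4,\qquad \varepsilon^2n\ge a\ell,\qquad 2^\ell\ge4n^a.\tag{$*$}$$

**Claim 2:** For every nonempty set $S$ of uniquely satisfiable instances, there is a circuit of size polynomial in $n$ that solves a quarter of $S$. The polynomial depends only on the learner.

**Proof:** Let $P$ be uniform on the states $\mathrm{open}(\psi,\lambda)$ with $\psi\in S$. On $\psi$, let the teacher play each successive bit of the codeword of its solution with probability $p$, and choose fairly afterwards.

Draw $\varphi$ and $\psi$ independently and uniformly from $S$. Run the learner on $D_\varphi$, and run its output on $\mathrm{open}(\psi,\lambda)$. This gives a solution sequence with probability at least $(7/8)^2>3/4$.

Now complete every example as though it had entered the corridor. This alters the experiment with probability at most $n^a2^{-\ell}\le1/4$, and makes the examples independent of both $\varphi$ and $\psi$. We still obtain a solution sequence with probability at least $1/2$.

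A solution sequence through the corridor yields a solution of $\psi$, and one through the lock yields a solution of $\varphi$. So one of the two instances is solved with probability at least $1/4$. Make that instance the input. By averaging, we can fix the other instance, the examples and the learner's coins without lowering this probability. The remaining computation is the required circuit. •

Start with the set of all uniquely satisfiable instances, apply the claim, remove those solved, and repeat. (This way of building advice goes back to [Ko 1983].) After $O(\ell^4)$ rounds none is left. Running all the circuits and checking their answers solves every uniquely satisfiable instance.

By (i) and a union bound over formulas, there is a fixed list of $O(\ell^5)$ systems of equations such that every satisfiable formula is made uniquely satisfiable by one of them. Thus, under $(*)$, 3SAT on $\ell$ variables has circuits of size $n^{a'}$, where $a'$ depends only on the learner.

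(Part (a)) Take $n=\lfloor2^{\gamma'\ell}\rfloor$ with $\gamma'=\min(\gamma/a',1/(2a))$. Then $\varepsilon^2n/\ell\to\infty$, so $(*)$ holds for large $\ell$, and $n^{a'}\le2^{\gamma\ell}$.

(Part (b)) Take $n=\ell^{\max(4,\lceil1/\delta\rceil)}$. Then $\varepsilon^2n\ge\ell^2$ and $(*)$ holds for large $\ell$. The circuits have size polynomial in $\ell$.

(Part (c)) Use the wide variant with $n=\ell^4$ and $L=\ell$. Let $V(\psi,y)$ say that $y$ satisfies $\psi$. Let $Z(z)$ say that $z$ is a solution of $\varphi$ followed by zeros. For $\psi\in S$, there are $2^{n-\ell}$ solution sequences through the corridor and fewer than $2^\ell$ through the lock. Each example may therefore be replaced by a uniform solution through the corridor, which is independent of $\varphi$, at a total cost of $n^a2^{2\ell-n}\le1/4$ in probability. The rest of the argument is unchanged. •

In particular, Natarajan's theorem with no restriction on the teacher implies NP $\subseteq$ P/poly. All solution sequences of the problems used here have length exactly $n$, so it does not help to demand shortest solutions.

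## 5. Families That Tolerate Bias

[Natarajan 1987] leaves open a converse to its theorem. We now give a necessary and sufficient condition for black-box learners, which also shows that the trouble is not peculiar to $C$.

An arbitrary family may contain the exact preimages of very few domains, so we ask for agreement only on the strings that can arise. Let $R_i$ be the set of strings obtainable from the support of $P$ by exactly $i-1$ operators. Say that $F$ *covers* $(D,P)$ if each $U_i(o)$ agrees on $R_i$ with some member of $F_n$. The proof of Theorem 1 uses no more than this.

Let $\mathrm{size}(n)$ be the largest cardinality of a member of $F_n$. Let $\mathrm{star}(n)$ be the largest $w$ for which there are strings $v_1,\dots,v_w$ and members $f_1,\dots,f_w$ of $F_n$ with $v_a\in f_c$ exactly when $a=c$. This is a one-sided form of the star number of [Hanneke and Yang 2015].

**Theorem 5:** Fix $\varepsilon$. The following are equivalent.

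(a) Some black-box learner succeeds on every pair covered by $F$, for every teacher of bias $\varepsilon$, with the numbers of examples and probes (including those of its output) polynomial in $n,k,h$.

(b) The same holds for all teachers.

(c) $\min(\mathrm{size}(n),\mathrm{star}(n))$ is polynomially bounded.

**Proof:** Clearly (b) implies (a).

((c) implies (b)) For each $n$, use the cheaper of two methods.

The first memorizes the examples. Every problem that is not already a goal lies in some $U_1(o)\cap R_1$, so there are at most $k\cdot\mathrm{size}(n)$ of them. Each contributes at most $1/m$ to the expected measure of the problems unseen after $m$ examples. By Markov's inequality, $kh^2\,\mathrm{size}(n)$ examples are enough.

The second uses no examples. It searches level by level, keeping a representative subset of each level in the manner of [Monien 1985]. Given a level $B\subseteq R_i$ with no goal, choose a minimal $B'\subseteq B$ that meets every member of $F_n$ that $B$ meets. The next level consists of the images of $B'$ under all operators. By minimality, each element of $B'$ is the only element of $B'$ in some member of $F_n$, so $|B'|\le\mathrm{star}(n)$. If $B$ meets $U_i(o)$, then so does $B'$. By induction a goal is found within $n$ steps, using $O(nk(\mathrm{star}(n)+1))$ probes.

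((a) implies (c)) Let $N$ be the minimum in (c), which we may assume is large. Let $\ell$ be the largest integer with $2\ell\le n$ and $4^{\ell+1}\le N$. Since $N\le|\Sigma|^n$, we have $\ell=\Omega(\log N)$.

Use the construction of Section 3.2 with $x\in\{0,1\}^\ell$, $L=b=\ell$ and $k=2$, and shrink the corridor to a single goal state. Encode this state and the lock states by distinct strings $v_a$, leaving some index $a_0$ unused. Encode the open states by other, distinct elements of a largest member $f$ of $F_n$.

For $i\le\ell$, both $U_i(o)$ and $f$ contain $R_i$. For $i>\ell$, the set $R_i$ consists of strings $v_a$ with $a\ne a_0$, and at most one of them lies in $U_i(o)$. Hence $U_i(o)$ agrees on $R_i$ with the corresponding $f_a$ or with $f_{a_0}$. So $F$ covers these domains.

The proof of Theorem 2 applies with $2^\ell$ in place of $2^n$, the sham examples now ending after $\ell$ moves. For $j=\lceil(1+\varepsilon/2)\ell/2\rceil$, Hoeffding's inequality gives $\alpha_j,\beta_j\le e^{-\varepsilon^2\ell/8}$. Success with $h=4$ thus requires $m+q+t+1=\Omega(e^{\varepsilon^2\ell/8})=N^{\Omega(1)}$, so $N$ is polynomially bounded. •

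At constant bias, then, a covering family guarantees learning only when memorizing the examples is enough or when no examples are needed.

### 5.1 An Open Problem

Theorem 1 needs no well-ordering, but Theorem 3 uses it to compute the sets $W(i,o)$. Suppose instead that one can only find, in polynomial time, a member of $F$ consistent with given positive and negative examples. We do not know whether Theorem 3 then holds, even for the fair teacher. The difficulty is that an operator the teacher passes over is not necessarily a negative example.

## 6. Conclusion

This paper studied how the teacher's choice among correct moves affects the learning of heuristics. Simple preimages are not enough, since a slight preference at every step can keep the teacher away from states that the learner will almost surely reach. The cost is governed by the error probabilities of a test between two coins: one sets the number of examples, and the other sets the amount of search. Both are polynomial up to bias $O(\sqrt{\log n/n})$. Beyond that, Natarajan's algorithm with random tie-breaking and repeated trials achieves the best possible rate of exchange.
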